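# Quantile regression inference beyond the quadratic barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantile regression model $y=X\beta^*+\eta$, where the design $X\in\mathbb R^{n\times d}$ is deterministic and the noise entries are independent with $\tau$-quantile zero. The noise densities are unknown, may differ across observations, and have Hölder smoothness $s\ge1$. How large can $d$ be if every linear functional of $\beta^*$ is to have a confidence interval of the classical length? The standard estimator is too biased once $d\gg\sqrt n$, and earlier general guarantees stop at $d\ll n^{3/8}$.

We answer this question up to a factor $\log n$ for every balanced design with an intercept. If $d=o(n^{s/(s+1)})$, a polynomial-time estimator is asymptotically normal in every direction, with the classical variance. If $d=\omega(n^{s/(s+1)}\log n)$, no estimator attains the classical rate in every direction, even for identically distributed noise. The upper bound extends to unbalanced designs and depends on the design only through its dimension and largest leverage score. It requires no noise moments and no bound on $\beta^*$.

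## 1 Introduction

Quantile regression is a basic tool for learning more about a response than its mean. We observe $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^{d+1}$ with $y_i=\langle x_i,\beta^*\rangle+\eta_i$, where each $\eta_i$ has $\tau$-quantile zero. We want estimates and confidence intervals for *contrasts* $\langle\ell,\beta^*\rangle$, such as a single coefficient or the predicted quantile at a test point.

Suppose the noise entries are independent with densities $f_i$. Let $X$ have rows $x_i$ and let $D=\operatorname{diag}(f_1(0),\dots,f_n(0))$. For fixed $d$, the estimator of Koenker and Bassett [KB78] is asymptotically equivalent to the linear statistic
$$\beta^{\rm lin}=\beta^*+(X^{\mathsf T}DX)^{-1}\sum_{i=1}^n\big(\tau-\mathbf 1\{\eta_i\le0\}\big)x_i .$$
Its contrasts are therefore asymptotically normal with variance
$$\sigma_\ell^2=\tau(1-\tau)\,\ell^{\mathsf T}(X^{\mathsf T}DX)^{-1}X^{\mathsf T}X(X^{\mathsf T}DX)^{-1}\ell .\tag{1.1}$$
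This approximation breaks down when there are many features. The estimator has a bias of order $d/n$, which is known to cause under-coverage in uncertainty estimation [BMWX21]. The bias exceeds the standard error $n^{-1/2}$ once $d^2\gg n$. Following [LSM+24], we call this the *quadratic barrier*.

Least squares has no such barrier. Huber [Hub73] showed that all its contrasts are asymptotically normal when the largest leverage score tends to zero. For smooth robust losses, expansions are available up to $d\approx n^{2/3}$ [Por85, Mam89], and the jackknife removes the bias of smooth estimating equations in the same range [LSM+24]. For $d$ proportional to $n$, [LBE18] prove normality of single coordinates around their own expectations, for smooth strongly convex losses.

Less is known for quantiles, whose score function is discontinuous. Up to logarithmic factors, the results of [Wel89, HS00, BCCF19] need at least $d\ll n^{1/3}$. Smoothing the loss improves this to $d\ll n^{3/8}$ [HPTZ23]. Panel designs with fixed effects have been analyzed up to $d\approx\sqrt n$ [GK16, GGV20]; see [CGWW26] for two-way effects. To our knowledge, it has remained open how large $d$ can be when the estimator is ours to choose, and whether the quadratic barrier belongs to the estimator or to the problem.

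We show that the answer is determined by the smoothness of the noise. For Lipschitz densities the barrier is information-theoretic. For smoother densities it can be crossed, and we determine by how much.

### 1.1 Results about a debiased estimator

Throughout, $\tau\in(0,1)$ is fixed and $X$ is deterministic of rank $d$. Let $V$ be its column span and $P$ the orthogonal projector onto $V$. The leverage scores are $h_i=P_{ii}$, and $h=\max_i h_i$. They sum to $d$. A sequence of designs is *balanced* if $h_i=\Theta(d/n)$ uniformly in $i$.

**Assumption 1.1 (Noise).** Let $s\ge1$, $k=\lceil s\rceil$ and $L,\alpha>0$. The entries $\eta_i$ are independent, with densities $f_i$ such that

1. $\int_{-\infty}^0f_i=\tau$ and $f_i(0)\ge\alpha$;
2. $|f_i^{(l)}|\le L$ for $0\le l\le k-1$, and $|f_i^{(k-1)}(t)-f_i^{(k-1)}(t')|\le L|t-t'|^{s-k+1}$ for all $t,t'\in\mathbb R$.

The noise may be skewed and heteroskedastic, and it need not have a mean.

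**Theorem 1.2 (Guarantees for general design).** Fix $s\ge1$ and $L,\alpha,\gamma>0$. There is a randomized polynomial-time algorithm that, given $X,y,\tau,s,\gamma$, outputs $\hat\beta$ with the following property. Suppose Assumption 1.1 holds and $h\le n^{-\gamma}$. Then for every $\beta^*\in\mathbb R^d$ and every $\ell\ne0$,
$$\mathbb E\min\Big\{1,\ \frac{\langle\ell,\hat\beta-\beta^{\rm lin}\rangle^2}{\sigma_\ell^2}\Big\}\le O\big(dh^s+h^{1/8}\big).$$
The algorithm also provides standard errors $\hat\sigma_\ell$. If $dh^s\to0$, then along every sequence of contrasts $\hat\sigma_\ell/\sigma_\ell\to1$ in probability, and
$$\langle\ell,\hat\beta-\beta^*\rangle/\hat\sigma_\ell\ \to\ N(0,1)\quad\text{in distribution.}$$

For balanced designs, $dh^s\to0$ means $d=o(n^{s/(s+1)})$. The condition $h\le n^{-\gamma}$ then holds automatically with $\gamma=1/(s+1)$. Thus $d=n^{0.99}$ is admissible for sufficiently smooth noise, with no loss in asymptotic variance.

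The design may have sparse columns. For example, consider a panel with one fixed effect per unit, $m$ independent observations per unit, and leverage $O(1/m)$. The theorem allows $o(m^s)$ units, compared with $O(m)$ in [GK16, GGV20]. Those works also allow serial dependence, which we do not treat.

### 1.2 Results about arbitrary estimators

The next theorem concerns the average fitted quantile $\vartheta^*=\frac1n\sum_i\langle x_i,\beta^*\rangle$. When the model has an intercept, the classical standard error (1.1) of this contrast is $\Theta(n^{-1/2})$.

**Theorem 1.3 (Lower bound for general design).** For every $s\ge1$ there are $L,\alpha,c,C>0$, depending only on $s$ and $\tau$, such that the following holds. Let $X$ be any design whose column span contains the all-ones vector. Let $h_{\min}=\min_ih_i$, and suppose
$$\Delta:=n\,(h_{\min}/\ln n)^{s+1}\ge C .$$
Then for every estimator $\hat\vartheta$ there are $\beta^*$ and i.i.d. noise satisfying Assumption 1.1 such that, with probability at least $1/4$,
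$$|\hat\vartheta-\vartheta^*|\ge c\,\Delta^{1/4}/\sqrt n .$$

For balanced designs, $\Delta\to\infty$ exactly when $d=\omega(n^{s/(s+1)}\log n)$. The two theorems therefore give the following.

**Corollary 1.4 (Dimension threshold).** Take any sequence of balanced designs with an intercept, and let $L$ be large enough and $\alpha$ small enough. Under Assumption 1.1, estimating every contrast with error $O_{\mathbb P}(\sigma_\ell)$ is possible in polynomial time if $d=o(n^{s/(s+1)})$. It is impossible if $d=\omega(n^{s/(s+1)}\log n)$.

The same exponent governs the estimation of a *known* functional of smoothness $s+1$ in high-dimensional parametric models [Kol22]. Here the functional is linear, and the nonlinearity comes from $n$ unknown distribution functions.

**Remark 1.5 (Scope).** We do not close the gap of $\log n$. The lower bound exhibits one hard contrast and does not say that all contrasts are hard. The constants in Theorem 1.2 grow rapidly with $s$ and $1/\gamma$.

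## 2 Techniques

We work with fitted vectors $X\beta\in V$. Every $u\in V$ satisfies $|u_i|\le\sqrt{h_i}\|u\|$. Let $H=PDP$, viewed as an operator on $V$, so that its eigenvalues lie in $[\alpha,L]$. Put
$$F_i(t)=\mathbb P\{\eta_i\le t\}-\tau,\qquad \psi_i=\mathbf 1\{\eta_i\le0\}-\tau .$$
Then $X(\beta^{\rm lin}-\beta^*)=-H^{-1}P\psi$. Let $p_i$ be the degree-$k$ Taylor polynomial of $F_i$ at $0$. It has no constant term, its coefficients are bounded by $L$, and
$$|F_i(t)-p_i(t)|\le L|t|^{s+1}.\tag{2.1}$$
Each $f_i$ is $L$-Lipschitz. In this overview we take $\beta^*=0$.

### 2.1 Removing bias by polarization

Suppose we have a nearly unbiased estimate $U$ with coordinates of size $\sqrt{h_i}$. A Newton step on fresh data uses the scores $\mathbf 1\{y_i\le U_i\}-\tau$, whose conditional means are $F_i(U_i)$. The quadratic term of $F_i$ creates a bias of order $h_i$ in coordinate $i$. The resulting vector has norm up to $\sqrt{dh}$, which is the quadratic barrier.

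Suppose instead that we have $k$ independent estimates $U^1,\dots,U^k$. A fixed signed combination of the values of $p_i$ at their partial averages equals the *polar form* of $p_i$ [Ram89]. In it, every power $U_i^l$ is replaced by products of $l$ distinct estimates. The weights do not depend on $p_i$, so no derivative of a density has to be estimated. Products of independent errors are negligible in every fixed direction. What remains is the Taylor remainder (2.1), of norm about $\sqrt{dh^s}$.

For $k=2$ the weights are those of the half-sample jackknife (see [DJ15]). Independent factors in higher-order terms also underlie higher-order influence functions [RLTV08] and the estimators of [KL23].

### 2.2 Huber steps for general design

This argument needs starting points that are already accurate in every coordinate. Obtaining them is the main difficulty. The projector $P$ can turn a bias of size $h_i$ in each coordinate into an error of size $h\sqrt d$ in a few coordinates, and $h\sqrt d$ may diverge when $s>2$. At those coordinates the score saturates, and a Newton step makes little progress.

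We replace the Newton step by a Huber regression. One more independent estimate $U^0$ serves as an *anchor*, and we round the responses to a grid of mesh $2\varepsilon$ centered at the anchor. The Huber loss of the rounded responses is *exactly quadratic* within distance $\varepsilon$ of the anchor, so there it creates no new bias. Far from the anchor it behaves like the quantile loss, so it repairs large errors. The polarized scores enter through a linear term, as in gradient-corrected surrogate losses [SSZ14, JLY19].

Only a fraction of order $\varepsilon$ of the observations contributes curvature. d'Orsi, Novikov and Steurer [dNS21] showed that a vanishing fraction of small residuals makes the Huber loss locally strongly convex when $V$ is well spread. In Section 3 we prove a curvature bound that needs only small leverage and holds at all distances.

We then split every iterate into a part that is bounded in each fixed direction and a remainder. Each step shrinks the remainder by a power of $n$, so a recursion of constant depth suffices from any starting point.

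### 2.3 Hiding the quantile

Under a Gaussian prior on $\beta^*$, the data determine $\eta_i$ only up to Gaussian uncertainty of size $\sqrt{h_i}$. As in deconvolution [Fan91], this hides perturbations of the noise density at frequencies above $\omega\approx\sqrt{\log n/h_{\min}}$. Smoothness allows such a perturbation to move the quantile by $\omega^{-s-1}$. This exceeds $n^{-1/2}$ when $\Delta$ is large.

**Conventions for Sections 3 and 4.** Set $\varepsilon=h^{1/8}\le n^{-\gamma/8}$. Constants $c,C$ depend only on $s,\gamma,L,\alpha,\tau$, and $C_q$ may also depend on $q$. Since $h\ge1/n$, Theorem 1.2 is trivial for bounded $n$. We therefore assume that $n$ is large and $\varepsilon$ is small. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-r})$ for every fixed $r$. Because $dh^s\ge n^{-s}$, such a failure probability is $O(dh^s/n)$. We write $\mathrm{Id}_K$ for the diagonal indicator matrix of $K\subseteq[n]$.

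## 3 Curvature at all scales from small leverage

We measure errors with the Huber-type function
$$\phi(t)=\min\{t^2,\varepsilon|t|\},\qquad\Phi_K(u)=\sum_{i\in K}\phi(u_i),\qquad\Phi=\Phi_{[n]} .$$
The first lemma shows that a vector with small $\Phi$ is uniformly close to a combination of few columns of $P$. Its proof uses orthogonal greedy approximation [DT96].

**Lemma 3.1 (Sparse approximation).** Let $u\in V$ be nonzero and $R=\Phi(u)$.

1. For every $i$ we have $\phi(u_i)\le hR$.
2. For every $\lambda>0$ there is a vector $\tilde u$ in the span of at most $6hR/\phi(\lambda)+1$ columns of $P$ with $\|u-\tilde u\|_\infty\le\lambda$.

*Proof.* Let $m=\|u\|_\infty$. Since $\phi(t)/t^2$ is nonincreasing in $|t|$, we have $R\ge\phi(m)\|u\|^2/m^2\ge\phi(m)/h$. This proves the first claim.

For the second claim, select columns one at a time. Let $r_t\in V$ be the residual of $u$ after orthogonal projection onto the first $t$ selected columns. Put $E_t=\|r_t\|^2$ and $m_t=\|r_t\|_\infty$. Stop if $m_t\le\lambda$. Otherwise select a column $Pe_i$ with $|(r_t)_i|=m_t$. Since $\langle r_t,Pe_i\rangle=(r_t)_i$ and $\|Pe_i\|^2\le h$,
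$$E_{t+1}\le E_t-m_t^2/h .\tag{3.1}$$

The entries of $u$ of magnitude at most $\varepsilon$ have Euclidean norm at most $\sqrt R$. The other entries have $\ell_1$-norm at most $R/\varepsilon$. Hence $E_t=\langle r_t,u\rangle\le\sqrt{E_tR}+m_tR/\varepsilon$. Put $\Theta=3R/\phi(\lambda)$. As long as $m_t>\lambda$, we obtain
$$E_t\le R+2m_tR/\varepsilon\le\Theta\lambda m_t .$$
With (3.1), this gives $1/E_{t+1}\ge1/E_t+1/(h\Theta^2\lambda^2)$. After $\lceil h\Theta\rceil$ steps we thus have $E_t\le\Theta\lambda^2$. Each later step lowers $E_t$ by at least $\lambda^2/h$, so there are at most $h\Theta$ later steps. ∎

We now take one union bound for each scale of the entries, as is common in proofs of restricted isometry [RV08].

**Theorem 3.2 (Curvature at all scales).** Let $K\subseteq[n]$ and $\kappa\in(0,1]$. Let $\chi_i:\mathbb R\to\mathbb R$, for $i\in K$, be independent random nondecreasing functions such that for all $t$,
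$$|\chi_i(t)|\le\min\{|t|,\varepsilon\}/\varepsilon,\qquad\mathbb E|\chi_i(t)|\ge\kappa\min\{|t|,\varepsilon\}.$$
Then w.o.p., for all $u\in V$,
$$\sum_{i\in K}u_i\chi_i(u_i)\ \ge\ \frac{\kappa}{144}\Phi_K(u)-\varepsilon\,\Phi(u)-2^{-n}.$$

*Proof.* For $m\ge1$, let $\mathcal A_m$ be the family of sets $\{i:v_i\ge1\}$, where $v$ ranges over spans of at most $m$ columns of $P$. There are at most $n^m$ choices of columns. For each choice, the sets are cut out by halfspaces in $\mathbb R^m$. The Sauer–Shelah lemma gives $|\mathcal A_m|\le n^m(n+1)^{m+1}\le n^{5m}$.

Fix $A\in\mathcal A_m$ and $t\in\{\pm\varepsilon2^{-j}:0\le j\le n\}$. By Fact A.1, with probability at least $1-e^{-m/\varepsilon}$,
$$\sum_{i\in A\cap K}|\chi_i(t)|\ge|t|\Big(\frac\kappa2|A\cap K|-\frac m{\varepsilon^2}\Big).\tag{3.2}$$
Since $1/\varepsilon\ge n^{\gamma/8}$, w.o.p. (3.2) holds for all $m,A,t$ at once. Assume this event.

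Let $u\in V$ be nonzero and $R=\Phi(u)$. Define the set of scales
$$\Lambda=\{\lambda=\varepsilon2^j:\ j\in\mathbb Z,\ j\ge-n,\ \ hR/n\le\phi(\lambda)\le hR\}.$$
Since $\phi(2\lambda)\ge2\phi(\lambda)$, we have $|\Lambda|\le1+\log_2n$. For $\lambda\in\Lambda$, take $\tilde u$ from Lemma 3.1 and put $A_\lambda^\pm=\{i:\pm\tilde u_i\ge2\lambda\}$. These sets belong to $\mathcal A_m$ with $m=\lfloor7hR/\phi(\lambda)\rfloor$, and
$$\{i:\pm u_i\ge3\lambda\}\subseteq A_\lambda^\pm\subseteq\{i:\pm u_i\ge\lambda\}.$$
The scales $\lambda\le|u_i|$ sum to at most $2|u_i|$. Monotonicity of $\chi_i$ and (3.2) now give
$$\begin{aligned}\sum_{i\in K}u_i\chi_i(u_i)&\ge\frac12\sum_{\lambda\in\Lambda}\sum_\pm\ \lambda\sum_{i\in A_\lambda^\pm\cap K}\big|\chi_i(\pm\min\{\lambda,\varepsilon\})\big|\\&\ge\frac\kappa4\sum_{\lambda\in\Lambda}\phi(\lambda)\,\big|\{i\in K:|u_i|\ge3\lambda\}\big|-7|\Lambda|\varepsilon^6R .\end{aligned}$$

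For each $i\in K$ with $u_i\ne0$, consider the number $\lambda=\varepsilon2^j$ with $3\lambda\le|u_i|<6\lambda$. It satisfies $\phi(u_i)/36\le\phi(\lambda)\le hR$. Either $\lambda\in\Lambda$, or $\phi(\lambda)\le hR/n+4^{-n}$. So the last sum is at least $\Phi_K(u)/36-hR-n4^{-n}$. The theorem follows because $7|\Lambda|\varepsilon^6+h\le\varepsilon$. ∎

## 4 Estimation guarantees for polarized Huber steps

In this section we prove Theorem 1.2.

### 4.1 Polar forms of independent vectors

For numbers or vectors $t^1,\dots,t^k$ and nonempty $S\subseteq[k]$, write $t^S=\frac1{|S|}\sum_{j\in S}t^j$ and $\bar t=t^{[k]}$. For a function $g$, define
$$\mathcal Bg(t^1,\dots,t^k)=\sum_{\emptyset\ne S\subseteq[k]}w_S\,g(t^S),\qquad w_S=\frac{(-1)^{k-|S|}|S|^k}{k!}.$$

**Lemma 4.1 (Polarization, see [Ram89]).** If $g(t)=t^l$ with $0\le l\le k$, then
$$\mathcal Bg(t^1,\dots,t^k)=\binom kl^{-1}\sum_{|S|=l}\ \prod_{j\in S}t^j .$$
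In particular, $\mathcal Bg=g(\bar t)$ for affine $g$.

*Proof.* The polynomial $x\mapsto(\sum_jx_j)^{k-l}(\sum_jx_jt^j)^l$ is homogeneous of degree $k$. At the indicator vector of $S$ it equals $|S|^kg(t^S)$. Its alternating sum over $\{0,1\}^k$ is the coefficient of $x_1\cdots x_k$. That coefficient is $l!\,(k-l)!\sum_{|S|=l}\prod_{j\in S}t^j$. ∎

For a random vector $N$ and $q\ge2$, put
$$[N]_q=\sup_{\|a\|\le1}\|\langle a,N\rangle\|_{L^q}.$$
We call $N$ *regular* if it takes values in $V$ and $[N]_q\le C_q$ for every $q\ge2$.

**Lemma 4.2 (Regular vectors).**

1. If $N$ is regular, then $\|N_i\|_{L^q}\le C_q\sqrt{h_i}$, and w.o.p. $\|N\|_\infty\le\varepsilon^3$.
2. Let $N^1,\dots,N^k$ be independent and regular, and put
$$\Pi_i=\mathcal Bp_i(N_i^1,\dots,N_i^k)-f_i(0)\bar N_i .$$
Then $[\Pi]_q\le C_q\sqrt h$.

*Proof.* The moment bound follows from $N_i=\langle Pe_i,N\rangle$. Since $\sqrt h=\varepsilon^4$, Markov's inequality gives $\mathbb P\{\|N\|_\infty>\varepsilon^3\}\le n(C_q\varepsilon)^q$ for every $q$.

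Let $\odot$ denote the entrywise product, and let $Y,Y'$ be independent random vectors. Conditioning on $Y'$ and using the triangle inequality in $L^{q/2}$ gives
$$\|\langle a,Y\odot Y'\rangle\|_{L^q}\le[Y]_q\,\big\|\,\|a\odot Y'\|\,\big\|_{L^q}\le[Y]_q\,\|a\|\max_i\|Y_i'\|_{L^q}.$$
By Lemma 4.1, $\Pi$ is a sum of fewer than $2^k$ terms. Each term is a bounded deterministic vector multiplied entrywise by at least two distinct $N^j$. Apply the display with $Y$ equal to one of these $N^j$ and $Y'$ equal to the product of the other factors. ∎

### 4.2 The algorithm

Let $\rho$ be the Huber penalty with $\rho(0)=0$ and $\rho'(t)=\max\{-\tfrac12,\min\{\tfrac12,\tfrac t{2\varepsilon}\}\}$.

> **Algorithm 1: Polarized Huber step**
>
> **Input:** disjoint sets $I,J\subseteq[n]$ and vectors $U^0,U^1,\dots,U^k\in V$.
>
> 1. For $j\in[k]$, let $Q_i^j$ be the point of $[U_i^0-\varepsilon,U_i^0+\varepsilon]$ nearest to $U_i^j$.
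> 2. For $i\in I$, let $Z_i=\sum_Sw_S\mathbf 1\{y_i\le Q_i^S\}-\tau$.
> 3. For $i\in J$, let $\tilde y_i$ be the point of $U_i^0+2\varepsilon\mathbb Z$ nearest to $y_i$.
> 4. Return a minimizer over $u\in V$ of
> $$\sum_{i\in J}\Big(\rho(u_i-\tilde y_i)-\rho'(\bar Q_i-\tilde y_i)\,u_i\Big)+\sum_{i\in I}Z_iu_i ,$$
> or $U^0$ if there is none.

> **Algorithm 2: Debiased quantile regression**
>
> **Input:** $X,y,\tau,s,\gamma$.
>
> 1. Take the complete $(k+1)$-ary tree of height $T=\lceil4(s+1)/\gamma\rceil+1$. Number its $M$ internal nodes by $\mathbb Z/M\mathbb Z$.
> 2. Independently give each $i\in[n]$ a uniform label in $\mathbb Z/M\mathbb Z$ and a fair coin. The *fold* $K$ of a node is the set of indices with its label. The coins split $K$ into $I$ and $J$.
> 3. Each leaf outputs $0$. Each internal node applies Algorithm 1 to its sets $I,J$ and the outputs of its children.
> 4. Perform step 3 for all $M$ cyclic shifts of the labels, with and without flipping all coins. Return $\hat\beta$ such that $X\hat\beta$ is the average of the $2M$ root outputs.

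**Remark 4.3 (Running time).** Step 4 of Algorithm 1 is a convex quadratic program with $O(n)$ variables. Algorithm 2 solves $2M^2=O(1)$ such programs.

For the analysis, subtract $X\beta^*$ from $y$ and from all fitted vectors. This changes each objective only by a constant. From now on $y=\eta$, and the leaves output the deterministic vector $-X\beta^*$.

All $2M$ runs have the same distribution, so we study one of them. W.o.p., every fold $K$ satisfies
$$\Phi_K(u)\ge c\,\Phi(u)-2^{-n}\ \text{ for all }u\in V,\qquad\big\|P\,\mathrm{Id}_KDP-H/M\big\|\le\varepsilon .\tag{4.1}$$
The first bound is Theorem 3.2 on the index set $[n]$, with $\chi_i(t)=\mathbf 1\{i\in K\}\operatorname{sign}(t)\min\{|t|,\varepsilon\}$ and $\kappa=1/M$. The second is Fact A.2.

We condition on labels satisfying (4.1). The pairs consisting of $\eta_i$ and the $i$-th coin remain independent, so disjoint subtrees use independent data.

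### 4.3 Contraction of a single step

Let $\Psi(u)=\sum_i\min\{u_i^2,\varepsilon^2\}$. Then $\Psi\le\Phi$ and $\Psi\le n$.

**Theorem 4.4 (One step).** Consider an internal node. Suppose the output of child $j$ is $U^j=N^j+B^j$ for $0\le j\le k$, where $N^j$ is regular and depends only on the data of that child's subtree.

Then the output of the node is $U=N+B$, where $N$ is regular and depends only on the data of the node's subtree. Moreover, there is an event $\mathcal E$ of overwhelming probability such that
$$\mathbb E\big[\Phi(B)\mathbf 1_{\mathcal E}\big]\le C\varepsilon^2\sum_{j=0}^k\mathbb E\,\Psi(B^j)+Cdh^s .$$

*Proof.* Let $K=I\cup J$ be the fold of the node. Let $\mathcal G$ be generated by the data of the children's subtrees. For $i\in K$, define $\tilde y_i$ as in step 3 of Algorithm 1 and put
$$G_i(t)=\rho'(t-\tilde y_i)+\tfrac12-\tau .$$
This is the piecewise linear interpolant of $t\mapsto\mathbf 1\{\eta_i\le t\}-\tau$ at the points $U_i^0+\varepsilon(2\mathbb Z+1)$. It is nondecreasing and $\frac1{2\varepsilon}$-Lipschitz. Its conditional mean interpolates $F_i$ at the same points, so
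$$\big|\mathbb E[G_i(t)\mid\mathcal G]-F_i(t)\big|\le L\varepsilon^2\quad\text{for all }t.\tag{4.2}$$
The gradient of the objective on $V$ is $Pg(u)$, where
$$g_i(u)=\mathbf 1_{i\in J}\big(G_i(u_i)-G_i(\bar Q_i)\big)+\mathbf 1_{i\in I}Z_i .$$

**The regular part.** Call $i$ *anchored* if $|U_i^0|\le\varepsilon/2$. Put $A_i=U_i^0$ for anchored $i$ and $A_i=0$ otherwise. Define
$$W_i=\frac{\mathbf 1\{i\in J,\ |\eta_i-A_i|<\varepsilon\}}{2\varepsilon},\qquad\hat H=P\operatorname{diag}(W)P .$$
For anchored $i\in J$, the function $G_i$ is affine with slope $W_i$ on $[U_i^0-\varepsilon,U_i^0+\varepsilon]$. This interval contains $[-\varepsilon/2,\varepsilon/2]$. For every $i\in K$,
$$\mathbb E[W_i\mid\mathcal G]=\tfrac12f_i(0)+O(\varepsilon).\tag{4.3}$$
By (4.1), (4.3) and Fact A.2, the following event holds w.o.p.:
$$\mathcal H=\Big\{\big\|\hat H-\tfrac1{2M}H\big\|\le C\varepsilon\ \text{ and }\ \big\|P\,\mathrm{Id}_IDP-\tfrac1{2M}H\big\|\le C\varepsilon\Big\}.$$
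Let $\Gamma=\hat H^{-1}P\,\mathrm{Id}_I$ on $\mathcal H$, and $\Gamma=0$ otherwise. Then $\|\Gamma\|\le C$. Both $\Gamma$ and $\mathcal H$ are determined by $U^0$, the coins in $K$, and $(\eta_i)_{i\in J}$.

Put $\xi_i=Z_i-\mathcal BF_i(Q_i^1,\dots,Q_i^k)$ for $i\in I$, and $\xi_i=0$ otherwise. With $\Pi$ from Lemma 4.2, define
$$N=\bar N-\Gamma\,(D\bar N+\Pi+\xi).\tag{4.4}$$
The matrix $\Gamma$ is independent of $(N^1,\dots,N^k)$. By Lemma 4.2, $\bar N$, $\Gamma D\bar N$ and $\Gamma\Pi$ are therefore regular.

Given $\mathcal G$, the coins and $(\eta_i)_{i\in J}$, the matrix $\Gamma$ is fixed and the entries of $\xi$ are independent, centered and bounded. By Hoeffding's inequality $\Gamma\xi$ is regular. Hence $N$ is regular.

**Gradient bound.** Let $\mathcal E_0\in\mathcal G$ be the event that $\|N^j\|_\infty\le\varepsilon^3$ for $0\le j\le k$. We work on $\mathcal E_0\cap\mathcal H\cap\{\|N\|_\infty\le\varepsilon^3\}$, which holds w.o.p. Put
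$$m_i=\max_{0\le j\le k}\min\{|B_i^j|,\varepsilon\},\qquad\delta_i=\max_{1\le j\le k}|N_i^j|^{s+1}.$$
Then, using Lemma 4.2,
$$\|m\|^2\le\sum_{j=0}^k\Psi(B^j),\qquad\mathbb E\|\delta\|^2\le C\sum_ih_i^{s+1}\le Cdh^s .\tag{4.5}$$

Equation (4.4) says that $P\big[W\odot(N-\bar N)+\mathrm{Id}_I(D\bar N+\Pi+\xi)\big]=0$. Subtracting this from $Pg(N)$ gives $Pg(N)=Pr$, where
$$\begin{aligned}r_i={}&\mathbf 1_{i\in J}\big(G_i(N_i)-G_i(\bar Q_i)\big)-W_i(N_i-\bar N_i)\\&+\mathbf 1_{i\in I}\big(\mathcal BF_i(Q_i^1,\dots,Q_i^k)-\mathcal Bp_i(N_i^1,\dots,N_i^k)\big).\end{aligned}$$
We approximate $r$ by a vector $\zeta$ whose entries are independent given $\mathcal G$. Set $\zeta_i=0$ outside $K$. For $i\in K$, set
$$\zeta_i=\begin{cases}\big(\mathbf 1_{i\in I}f_i(0)-W_i\big)(\bar Q_i-\bar N_i)&\text{if $i$ is anchored,}\\[2pt] \mathbf 1_{i\in J}\big(G_i(0)-G_i(\bar Q_i)\big)+\mathbf 1_{i\in I}F_i(\bar Q_i)&\text{otherwise.}\end{cases}$$
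We claim that
$$|r_i-\zeta_i|\le C(\varepsilon m_i+\delta_i),\qquad\big|\mathbb E[\zeta_i\mid\mathcal G]\big|\le C\varepsilon m_i,\qquad|\zeta_i|\le Cm_i/\varepsilon,\tag{4.6}$$
where the last two bounds hold on all of $\mathcal E_0$.

*Anchored $i$.* The interval $[U_i^0-\varepsilon,U_i^0+\varepsilon]$ contains $N_i$ and all $N_i^j$ and $Q_i^j$. Hence $|Q_i^j-N_i^j|\le\min\{|B_i^j|,2\varepsilon\}\le2m_i$. Since $G_i$ is affine on this interval, the first line of $r_i$ equals $-W_i(\bar Q_i-\bar N_i)$. The interval lies in $[-2\varepsilon,2\varepsilon]$, so Lipschitz continuity of $f_i$ and (2.1) give
$$F_i(Q_i^S)-p_i(N_i^S)=f_i(0)(Q_i^S-N_i^S)+O(\varepsilon m_i+\delta_i).$$
Summing with the weights $w_S$ and using Lemma 4.1 proves the first bound. The second follows from (4.3), and the third from $W_i\le1/(2\varepsilon)$.

*Unanchored $i$.* Here $|B_i^0|\ge\varepsilon/2-\varepsilon^3$, so $m_i\ge\varepsilon/4$. Each of
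$$G_i(N_i)-G_i(0),\qquad W_i(N_i-\bar N_i),\qquad\mathcal Bp_i(N_i^1,\dots,N_i^k)$$
is $O(\varepsilon^2)$. All $Q_i^S$ lie within $2\varepsilon$ of $\bar Q_i$, and $\mathcal B$ reproduces affine functions. Hence $\mathcal BF_i(Q_i^1,\dots,Q_i^k)=F_i(\bar Q_i)+O(\varepsilon^2)$, which proves the first bound. Since the coin is fair, (4.2) gives
$$\mathbb E[\zeta_i\mid\mathcal G]=\tfrac12\big(F_i(0)-F_i(\bar Q_i)\big)+\tfrac12F_i(\bar Q_i)+O(\varepsilon^2)=O(\varepsilon^2).$$
Finally $|\zeta_i|\le1$. This proves (4.6).

Let $z=P(\zeta-\mathbb E[\zeta\mid\mathcal G])$. On $\mathcal E_0$,
$$\mathbb E\big[\|z\|^2\mid\mathcal G\big]=\sum_ih_i\operatorname{Var}(\zeta_i\mid\mathcal G)\le Ch\|m\|^2/\varepsilon^2\le C\varepsilon^2\|m\|^2 .\tag{4.7}$$
Also $|\zeta_i|\le C$ on $\mathcal E_0$, so Hoeffding's inequality gives $\mathbb P\{|z_i|>\varepsilon^3\mid\mathcal G\}\le2e^{-c/\varepsilon^2}$. Thus $\|z\|_\infty\le\varepsilon^3$ w.o.p., and we assume this event too.

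Put $b_i=\varepsilon m_i+\delta_i+|z_i|$. Then $\|b\|_\infty\le3\varepsilon^2$, and by (4.6),
$$|\langle v,g(N)\rangle|\le C\sum_ib_i|v_i|\quad\text{for all }v\in V .\tag{4.8}$$

**Curvature bound.** Let $t^\circ$ denote the point of $[-\varepsilon/4,\varepsilon/4]$ nearest to $t$. For $i\in K$, put
$$\chi_i(t)=\mathbf 1_{i\in J}\big(G_i(t^\circ)-G_i(0)\big).$$
Given $\mathcal G$, these functions are independent. On $[-\varepsilon,\varepsilon]$, the slope of $\mathbb E[G_i\mid\mathcal G]$ is an average of $f_i$ over part of $[-3\varepsilon,3\varepsilon]$, so it is at least $\alpha/2$. Theorem 3.2 therefore applies with $\kappa=\min\{1,\alpha/16\}$. Together with (4.1), it shows that w.o.p.
$$\sum_{i\in K}v_i\chi_i(v_i)\ge c\,\Phi(v)-C2^{-n}\quad\text{for all }v\in V .\tag{4.9}$$

By monotonicity of $G_i$, for $i\in J$,
$$v_i\big(G_i(N_i+v_i)-G_i(N_i)\big)\ge v_i\big(G_i(N_i+v_i^\circ)-G_i(N_i)\big)\ge v_i\chi_i(v_i)-4\varepsilon m_i|v_i| .$$
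To see the second inequality, note that for anchored $i$ the middle term equals $v_i\chi_i(v_i)$, because $G_i$ is affine on $[-\varepsilon/2,\varepsilon/2]$. For unanchored $i$, removing the shift $N_i$ changes the difference by at most $\varepsilon^2\le4\varepsilon m_i$.

**Error bound.** Let $\mathcal E$ be the intersection of the events assumed so far. On $\mathcal E$, the last display, (4.8) and (4.9) give
$$\langle v,g(N+v)\rangle\ge c\,\Phi(v)-C\sum_ib_i|v_i|-C2^{-n}\quad\text{for all }v\in V .$$
We have $Cb_i|v_i|\le\frac c2\phi(v_i)+C'b_i^2$. For $|v_i|\le\varepsilon$ this is the AM–GM inequality, and for $|v_i|>\varepsilon$ it follows from $b_i\le3\varepsilon^2$. Therefore
$$\langle v,g(N+v)\rangle\ge\tfrac c2\Phi(v)-C'\|b\|^2-C2^{-n}.$$
The right-hand side is positive outside a bounded set, so the convex objective has a minimizer. At any minimizer $N+B$, the left-hand side vanishes for $v=B$. Hence $\Phi(B)\le C(\|b\|^2+2^{-n})$ on $\mathcal E$. Taking expectations and using (4.5) and (4.7) completes the proof. ∎

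### 4.4 Putting things together

*Proof of Theorem 1.2.* At a leaf take $N=0$ and $B=-X\beta^*$, so that $\Psi(B)\le n$. At an internal node,
$$\mathbb E\,\Psi(B)\le\mathbb E[\Phi(B)\mathbf 1_{\mathcal E}]+n\,\mathbb P(\mathcal E^c).$$
The tree has constant height. By induction, Theorem 4.4 shows that a node of height $t\ge1$ satisfies
$$\mathbb E[\Phi(B)\mathbf 1_{\mathcal E}]\le C(n\varepsilon^{2t}+dh^s).$$
For $t\ge T-1$ we have $n\varepsilon^{2t}\le n^{-s}\le dh^s$. If $\Phi(B)\le1$, Lemma 3.1 gives $\phi(B_i)\le h<\varepsilon^2$ for all $i$, and so $\Phi(B)=\|B\|^2$. Thus at the root and at its children,
$$\mathbb E\min\{1,\|B\|^2\}\le Cdh^s .\tag{4.10}$$

Now consider the root, with the notation of the previous proof. Let $\mathcal E_1\in\mathcal G$ be the event that all indices are anchored. It holds if $\|N^0\|_\infty\le\varepsilon^3$ and $\|B^0\|\le1$, so $\mathbb P(\mathcal E_1^c)\le Cdh^s$. Put $\Gamma_0=2M\,H^{-1}P\,\mathrm{Id}_I$. By (4.4),
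$$N+\Gamma_0\psi=(P-\Gamma DP)\bar N-\Gamma\Pi-\Gamma(\xi-\psi)-(\Gamma-\Gamma_0)\psi .$$
Fix a unit vector $a$. We bound the second moment on $\mathcal H\cap\mathcal E_1$ of the inner product of $a$ with each of the four terms.

- On $\mathcal H$ we have $\|P-\Gamma DP\|\le C\varepsilon$. The pair $(\Gamma,\mathbf 1_{\mathcal H})$ is independent of $\bar N$, so the first term contributes $O(\varepsilon^2)$.
- By the same independence and Lemma 4.2, the second term contributes $O(h)$.
- On $\mathcal E_1$ we have $|Q_i^S|\le2\varepsilon$, so $Z_i=\psi_i$ unless $|\eta_i|\le2\varepsilon$. Given $\mathcal G$, the coins and $(\eta_i)_{i\in J}$, the variables $\xi_i-\psi_i$ for $i\in I$ are independent and centered, with variance $O(\varepsilon)$. The third term contributes $O(\varepsilon)$.
- Under the same conditioning, the $\psi_i$ for $i\in I$ are independent and centered. On $\mathcal H$ we have $\|\Gamma-\Gamma_0\|\le C\varepsilon$, so the last term contributes $O(\varepsilon^2)$.

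Together with (4.10), this shows that the root output $U$ satisfies
$$\mathbb E\min\{1,\langle a,U+\Gamma_0\psi\rangle^2\}\le C(dh^s+\varepsilon).$$
Since (4.1) holds w.o.p., the same bound holds without conditioning on the labels.

Each index belongs to the root's set $I$ in exactly one of the $2M$ runs. The average of $-\Gamma_0\psi$ over the runs is therefore $-H^{-1}P\psi=X(\beta^{\rm lin}-\beta^*)$. As $M$ is constant,
$$\mathbb E\min\{1,\langle a,X(\hat\beta-\beta^{\rm lin})\rangle^2\}\le C(dh^s+\varepsilon).$$
Given $\ell$, put $a=X(X^{\mathsf T}X)^{-1}\ell$ and rescale $\ell$ so that $\|a\|=1$. Then $\langle\ell,\beta\rangle=\langle a,X\beta\rangle$ and $\sigma_\ell^2=\tau(1-\tau)\|H^{-1}a\|^2=\Theta(1)$. This proves the first claim.

Next, $\langle\ell,\beta^{\rm lin}-\beta^*\rangle=-\langle H^{-1}a,\psi\rangle$ is a sum of independent centered terms of size $O(\sqrt h)$, with total variance $\sigma_\ell^2$. It is asymptotically normal by Lindeberg's theorem.

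Finally, define $\hat\sigma_\ell$ by replacing $D$ in (1.1) with the kernel estimate [Pow91]
$$\hat D=\frac M\varepsilon\operatorname{diag}\big(\mathbf 1\{i\in J,\ |y_i-U_i^0|<\varepsilon\}\big),$$
computed at the root of the first run. Use a pseudoinverse if needed. On $\mathcal H\cap\mathcal E_1$ we have $P\hat DP=2M\hat H$, which is within $O(\varepsilon)$ of $H$. On this event $\hat\sigma_\ell/\sigma_\ell=1+O(\varepsilon)$ for all $\ell$. Slutsky's lemma finishes the proof. ∎

## 5 Lower bound via high-frequency perturbations

In this section we prove Theorem 1.3. Constants depend only on $s$ and $\tau$. The hypothesis $\Delta\ge C$ lets us assume that $n$ is large.

Let $\varphi$ be the standard normal density and $z$ its $\tau$-quantile. For a small constant $c_0\le1/12$, set
$$\omega=\sqrt{8\ln n/h_{\min}},\qquad\theta=c_0\min\{\omega^{-s},n^{-1/4}\}.$$
The function
$$b_0(t)=\cos(2t)\Big(\frac{\sin(t/2)}{t/2}\Big)^2$$
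is the characteristic function of a distribution supported on $\{1\le|x|\le3\}$. All its derivatives are bounded and integrable. Put $b(t)=b_0'(\omega(t-z))$. Then $|b|\le3$. By the Fourier representation of $b_0$, every Gaussian variable $Y$ of variance $\sigma^2$ satisfies
$$|\mathbb E\,b(Y)|\le3e^{-\omega^2\sigma^2/2}.\tag{5.1}$$
Define the density $g=\varphi\cdot(1+\theta b)/\nu$. By (5.1), its normalizing constant is $\nu=1+O(\theta e^{-\omega^2/2})$. We have $\varphi/2\le g\le2\varphi$.

**Lemma 5.1 (Separated quantiles).** The $\tau$-quantile $z'$ of $g$ satisfies $z-z'\ge c\theta/\omega$. Both $\varphi(\cdot+z)$ and $g(\cdot+z')$ satisfy Assumption 1.1, with $L$ and $\alpha$ depending only on $s$ and $\tau$.

*Proof.* By dominated convergence and $b_0(0)=1$,
$$\int_{-\infty}^z\varphi\,b=\frac1\omega\int_{-\infty}^0\varphi(z+x/\omega)\,b_0'(x)\,dx=\frac{\varphi(z)+o(1)}\omega .$$
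Hence $\int_{-\infty}^zg=\tau+(\varphi(z)+o(1))\theta/\omega$. Since $\varphi/2\le g\le2\varphi$, we get $c\theta/\omega\le z-z'\le1$. In particular, $g(z')$ is bounded below.

For $l\le k$, the $l$-th derivative of $\theta\varphi b$ is $O(\omega^{l-s})$. This is $O(1)$ for $l\le k-1$. Over a distance $x$, the derivative of order $k-1$ changes by at most
$$C\omega^{k-1-s}\min\{1,\omega x\}\le Cx^{s-k+1}.$$
The function $\varphi$ satisfies the required bounds as well. ∎

Let $\mu\sim N(0,P)$ and $y=\mu+e$, where $e$ is independent of $\mu$ and has i.i.d. entries. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws of $y$ when these entries have density $\varphi$ and $g$, respectively.

**Lemma 5.2 (Indistinguishability).** If $c_0$ is small enough, the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is at most $1/4$.

*Proof.* All expectations are taken in the Gaussian model. There $y\sim N(0,\mathrm{Id}+P)$, and given $y$ we have $e\sim N(y-Py/2,\ P/2)$. The likelihood ratio is
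$$\mathcal L(y)=\nu^{-n}\,\mathbb E\Big[\prod_i(1+\theta b(e_i))\ \Big|\ y\Big],\qquad\nu^{-n}=1+o(1).$$
Let $e'$ be a conditionally independent copy of $e$ given $y$. Then
$$\mathbb E\,\mathcal L^2=(1+o(1))\,\mathbb E\prod_i(1+\theta b(e_i))(1+\theta b(e_i')).$$

The pair $(e,e')$ is centered Gaussian, with marginal covariances $\mathrm{Id}$ and cross-covariance $\mathrm{Id}-P/2$. So we can write $e=u+v$ and $e'=u'+v$, where $v\sim N(0,\mathrm{Id}/2)$ is independent of the Gaussian pair $(u,u')$ and
$$0\preceq\operatorname{Cov}\begin{pmatrix}u\\u'\end{pmatrix}=\frac12\begin{pmatrix}\mathrm{Id}&\mathrm{Id}-P\\ \mathrm{Id}-P&\mathrm{Id}\end{pmatrix}\preceq\mathrm{Id}.$$

The expectation over $v$ factorizes. Put $R(x,x')=\mathbb E\,b(x+v_1)b(x'+v_1)$. Since $\omega^2\ge8\ln n$, (5.1) shows that the $i$-th factor lies between $0$ and $1+6n^{-2}+\theta^2R(u_i,u_i')$. Therefore
$$\mathbb E\,\mathcal L^2\le(1+o(1))\,\mathbb E\exp\Big(\theta^2\sum_iR(u_i,u_i')\Big).$$

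We bound the mean and the Lipschitz constant of the exponent. Given $y$, the variable $e_i$ has variance $h_i/2$. By (5.1),
$$\mathbb E\,R(u_i,u_i')=\mathbb E\big(\mathbb E[b(e_i)\mid y]\big)^2\le9e^{-\omega^2h_i/2}\le9n^{-4}.$$
The density of $v_1$ is at most $1$. Hence both partial derivatives of $R$ are bounded by $3\int|b'|=3\int|b_0''|\le C$. The exponent is thus a $C\theta^2\sqrt n$-Lipschitz function of $(u,u')$.

Fact A.3 gives $\mathbb E\,\mathcal L^2\le(1+o(1))e^{C\theta^4n}\le5/4$ for small $c_0$. The total variation distance is at most $\frac12(\mathbb E\,\mathcal L^2-1)^{1/2}\le1/4$. ∎

*Proof of Theorem 1.3.* The all-ones vector $\mathbf 1$ lies in $V$. So $\mathbb Q_0$ is a mixture of quantile regression models with $X\beta^*=\mu+z\mathbf 1$, and $\mathbb Q_1$ is a mixture of models with $X\beta^*=\mu+z'\mathbf 1$. By Lemma 5.1, all these models satisfy Assumption 1.1. The target is $\bar\mu+z$ in the first case and $\bar\mu+z'$ in the second, where $\bar\mu=\frac1n\sum_i\mu_i\sim N(0,1/n)$.

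Let $\delta=z-z'$. Since $s\ge1$ and $n\omega^{-2s-2}=8^{-s-1}\Delta$,
$$\sqrt n\,\delta\ge c\min\big\{(n\omega^{-2s-2})^{1/2},\,(n\omega^{-4})^{1/4}\big\}\ge c'\Delta^{1/4}.$$
For large $C$ this is at least $8$, and then $\mathbb P\{|\bar\mu|>\delta/4\}\le0.05$.

Suppose an estimator has error below $\delta/4$ with probability above $3/4$ in each of these models. Consider the test that selects whichever of $z,z'$ is closer to the estimate. It errs with probability at most $0.3$ under each mixture. By Lemma 5.2, the two error probabilities of any test sum to at least $3/4$. This is a contradiction. ∎

## Appendix A. Concentration inequalities

**Fact A.1 (Chernoff lower tail).** If $Y_i\in[0,b]$ are independent, then for every $x>0$, with probability at least $1-e^{-x}$,
$$\sum_iY_i\ge\tfrac12\sum_i\mathbb EY_i-bx .$$
This follows from Markov's inequality and $\mathbb E\,e^{-Y_i/b}\le e^{-\mathbb EY_i/(2b)}$.

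**Fact A.2 (Matrix Hoeffding inequality, [Tro12, Theorem 1.3]).** If $Y_i\in[0,b]$ are independent, then
$$\mathbb P\big\{\|P\operatorname{diag}(Y-\mathbb EY)P\|>t\big\}\le2d\exp\big(-t^2/(8b^2h)\big).$$
Here the variance parameter is bounded using $\sum_i(Pe_ie_i^{\mathsf T}P)^2\preceq hP$. For $b=1/\varepsilon$ and $t=\varepsilon$, the right-hand side is $2d\exp(-\varepsilon^{-4}/8)$.

**Fact A.3 (Gaussian concentration, [BLM13, Theorem 5.5]).** If $Y$ is a Gaussian vector with covariance at most $\mathrm{Id}$ and $F$ is $\lambda$-Lipschitz, then
$$\mathbb E\,e^{F(Y)}\le e^{\mathbb EF(Y)+\lambda^2/2}.$$
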